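# SHARP A PRIORI ERROR ESTIMATES FOR THREE DIMENSIONAL PARABOLIC OPTIMAL CONTROL PROBLEMS WITH FREELY PLACED SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the measure valued formulation of pointwise control of the heat equation, in which the positions of the sources are optimized together with their time dependent intensities. The domain is a convex polyhedron in $\mathbb R^3$, the state is observed everywhere, and the desired state lies in $L^\infty(I;L^p(\Omega))$ with $3\le p\le\infty$. The problem is discretized by linear finite elements on quasi-uniform meshes and by the piecewise constant discontinuous Galerkin method. We prove that the optimal states converge in $L^2$ with order $\mathcal O(k^{1-\theta/2}+h^{1-\theta})$, $\theta=1/(p-1)$, up to logarithms. For $p=3$ the control region is any relatively closed set, and for $p>3$ it is the whole domain. In particular, bounded data give the order $\mathcal O(k+h)$. No structural assumption on the solution and no coupling of $k$ and $h$ is needed. For every $p$, neither exponent can be improved on uniform time meshes within this class of data. We also show that, if sources may be placed anywhere, the optimal control contains no point source, and that $p=3$ is the exact threshold for this property. The main tools are a pointwise bound for the potential of the optimal control and a cancellation in the time discretization error of the adjoint state.

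**Key words.** optimal control, pointwise control, directional sparsity, vector measures, parabolic problems, finite elements, discontinuous Galerkin, error estimates

**AMS subject classifications.** 49M25, 49N60, 65M15, 65M60

## 1. Introduction.

This paper is concerned with the discretization of the optimal control problem

$$\min_{q,u}\ \frac12\int_0^T\|u(t)-\widehat u(t)\|_{L^2(\Omega)}^2\,dt+\alpha\|q\|_{\mathcal M(\Omega_c;L^2(I))}, \tag{1.1}$$

where the state $u$ and the control $q$ are related by

$$u_t-\Delta u=q\ \text{ in }I\times\Omega,\qquad u=0\ \text{ on }I\times\partial\Omega,\qquad u(0)=0\ \text{ in }\Omega. \tag{1.2}$$

We assume that $I=(0,T)$, that $\Omega\subset\mathbb R^3$ is a bounded convex polyhedron, that $\Omega_c\subset\Omega$ is relatively closed, and that $\alpha>0$. The controls are measures on $\Omega_c$ with values in $L^2(I)$, and the norm is the total variation. For $q=\sum_iq_i(t)\delta_{x_i}$ with distinct points $x_i$, this norm equals $\sum_i\|q_i\|_{L^2(I)}$. Thus (1.1) is a convex formulation of pointwise control in which the number, the positions, and the intensities of the sources are all unknown. It was introduced by Kunisch, Pieper, and Vexler [10], following the concept of directional sparsity from [9].

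We use linear finite elements with mesh size $h$ and the dG(0) method with time step $k$. For a source at a prescribed point and a quadratic control cost, this scheme was analyzed by Gong, Hinze, and Zhou [7] and by Leykekhman and Vexler [11, 12]. The three-dimensional paper [12] is our starting point. For $\widehat u\in L^\infty(I;L^3(\Omega))$ it establishes the order $\mathcal O(k^{1/2}+h)$ for the control, by means of estimates for the adjoint state in $L^\infty(\Omega;L^2(I))$. In this discussion we omit logarithmic factors.

The same norm appears in the optimality system of (1.1). However, the control cost in (1.1) is not strongly convex, unlike that in [12] or in the regularized problem of [3]. The standard argument therefore bounds the error of the optimal state only by the *square root* of the adjoint error. It gives $\mathcal O(k^{1/2}+h)$ in two dimensions [10]. With the estimates of [12] it leads to $\mathcal O(k^{1/4}+h^{1/2})$ in three dimensions, and we know of no better bound. The same loss occurs for other measure valued parabolic problems [2, 8, 14]. For initial data identification, it is removed from the temporal error in [14] under the assumption that the solution consists of finitely many nondegenerate Dirac measures. For the elliptic analogue of (1.1) in three dimensions, Pieper and Vexler [17] obtained the order $h^{1/2}$. For bounded data and $\Omega_c=\Omega$ they proved that the optimal control lies in $H^{-1}(\Omega)$, and obtained the order $h$.

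We determine the exact convergence exponents for (1.1). Let $\widehat u\in L^\infty(I;L^p(\Omega))$, where either $p=3$, or $3<p\le\infty$ and $\Omega_c=\Omega$. Under the mesh conditions of [12], and for small $k$ and $h$, Theorem 4.3 states that

$$\|\bar u-\bar u_{kh}\|_{L^2(I\times\Omega)}\le c\Big(\ln\frac Tk\Big)^5k^{1-\frac\theta2}+c\ln\frac Tk\,|\ln h|\,h^{1-\theta},\qquad\theta=\frac1{p-1}. \tag{1.3}$$

For the data class of [12] the order is $k^{3/4}+h^{1/2}$. For bounded data it is $k+h$, which in time is twice the order proved in [10] in two dimensions. Theorem 4.5 shows that, for uniform time steps and within these data classes, not even the best approximation of $\bar u$ admits larger exponents. We do not claim that the powers of the logarithms are optimal.

There are two main ingredients. The first is a regularity theorem for $\Omega_c=\Omega$: the Newtonian potential of $|\bar q|$ is bounded pointwise by a maximal function of $\widehat u$ (Theorem 2.2). Consequently, for $p\ge3$ the optimal control has no atoms, although point sources motivate the formulation. This extends the regularity result of [17] to the parabolic problem and to unbounded data. The proof adapts a mean value argument at contact points that is classical for the biharmonic obstacle problem [1, 5].

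The second ingredient removes the square root in time. The time discrete approximation $\tilde z$ of the adjoint state $\bar z$ need not satisfy the constraint $\|z(\cdot,x)\|_{L^2(I)}\le\alpha$. We restore the constraint and the complementarity condition exactly, by multiplying $\tilde z$ with a function of $x$ alone. The resulting residual involves two spatial derivatives of

$$x\mapsto\|\tilde z(\cdot,x)\|_{L^2(I)}^2-\|\bar z(\cdot,x)\|^2_{L^2(I)}.$$

Maximal regularity provides no rate for two derivatives of $\tilde z-\bar z$. Nevertheless, the integration in time produces a cancellation, and this function is of order $k^{1-\theta/2}$ in $H^2_{\rm loc}(\Omega)$ (Theorem 3.4).

We write $Q=I\times\Omega$ and $H=L^2(I)$. The subscripts $I$ and $Q$ indicate norms and inner products in $H$ and $L^2(Q)$. The norms of $L^r(\Omega)$ and $L^a(I;L^r(\Omega))$ are $\|\cdot\|_r$ and $\|\cdot\|_{a,r}$. For a function $w$ on $Q$, we abbreviate $w(x)=w(\cdot,x)$ and $w(t)=w(t,\cdot)$. Constants may depend on $\Omega,T,\alpha,p,\widehat u$ and the mesh regularity, but not on $k$ or $h$. Dividing $q$, $u$, and $\widehat u$ by $\alpha$, we assume from now on that $\alpha=1$.

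Section 2 contains the optimality conditions and the regularity theory. Section 3 introduces the spatial discretization and states the two main technical estimates. The error estimates for the control problem are derived in section 4. After preparations in section 5, the technical estimates are proved in sections 6 and 7. The lower bounds are proved in section 8.

## 2. Continuous and semidiscrete problems and regularity.

Let $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$. By convexity, $\|v\|_{H^2(\Omega)}\le c\|Av\|_2$. The kernel $\Gamma$ of $e^{-\tau A}$ satisfies $0\le\Gamma(\tau,x,y)\le\Phi_\tau(x-y)$, where $\Phi_\tau$ is the heat kernel of $\mathbb R^3$. Moreover (see [16]),

$$\|e^{-\tau A}v\|_s+\tau\|Ae^{-\tau A}v\|_s\le c\,\tau^{-\frac32(\frac1r-\frac1s)}\|v\|_r,\qquad1\le r\le s\le\infty. \tag{2.1}$$

The Newtonian potential of a finite measure $\mu\ge0$ is

$$N\mu(x)=\int\frac{d\mu(y)}{4\pi|x-y|}=\int_0^\infty(\Phi_\tau*\mu)(x)\,d\tau.$$

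We need the regularity results uniformly in the time step, so we introduce the time mesh at once. Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, and $k=\max_mk_m$. As in [12], we assume that, with fixed positive constants,

$$\min_mk_m\ge ck^{\gamma_0},\qquad\kappa^{-1}\le k_m/k_{m+1}\le\kappa,\qquad k\le\tfrac14\min(T,1).$$

We set $\ell=\ln(T/k)>1$. Let $H_k\subset H$ be the space of piecewise constant functions and $P_k$ the orthogonal projection onto it. With $v_m=v|_{I_m}$ and $v_0=v_{M+1}=0$, the dG(0) time derivative and its adjoint are

$$(D_kv)_m=\frac{v_m-v_{m-1}}{k_m},\qquad(D_k^*v)_m=\frac{v_m-v_{m+1}}{k_m}.$$

The index $k=0$ denotes the continuous case and is usually omitted. Thus $H_0=H$, $D_0=\partial_t$ with zero initial value, and $D_0^*=-\partial_t$ with zero terminal value. We have

$$(D_0^*v,v)_I=\tfrac12v(0)^2,\qquad(D_k^*v,v)_I=\tfrac12v_1^2+\tfrac12\sum_{m=1}^M(v_m-v_{m+1})^2. \tag{2.2}$$

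The semigroups $e^{-\tau D_k}$ and $e^{-\tau D_k^*}$ are contractive in $L^2(I)$ and in $L^\infty(I)$. For $k=0$ they are shifts. For $k>0$, use (2.2) and the fact that the matrices $-D_k$ and $-D_k^*$ have nonnegative off-diagonal entries and nonpositive row sums.

For $k\ge0$ and $g\in L^2(Q)$, the solution of the backward equation $(D_k^*+A)w=P_kg$ is

$$w=S_k^*g=\int_0^\infty e^{-\tau A}e^{-\tau D_k^*}P_kg\,d\tau. \tag{2.3}$$

Since $(D_k^*w,Aw)_Q\ge0$, it satisfies

$$\|D_k^*w\|_Q^2+\|Aw\|_Q^2\le\|g\|_Q^2,\qquad\|w\|_{\infty,2}\le T^{1/2}\|g\|_Q. \tag{2.4}$$

Apply Agmon's inequality $\|v\|_\infty\le c\|v\|_2^{1/4}\|Av\|_2^{3/4}$ to $e^{-\tau D_k^*}w-w$, whose norm in $L^2(Q)$ is at most $\tau\|g\|_Q$. Together with $H^2(\Omega)\hookrightarrow C^{1/2}(\bar\Omega)$, this gives

$$\|e^{-\tau D_k^*}w(x)-w(y)\|_I\le c\big(\tau^{1/4}+|x-y|^{1/2}\big)\|g\|_Q,\qquad x,y\in\bar\Omega,\ \tau\ge0. \tag{2.5}$$

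As $H^2(\Omega)$ is an algebra, the function $x\mapsto\|w(x)\|_I^2$ belongs to $H^2(\Omega)$, and

$$\tfrac12\Delta\|w\|_I^2=\|\nabla w\|_I^2+(D_k^*w,w)_I-(g,w)_I\quad\text{a.e. in }\Omega. \tag{2.6}$$

The control space $\mathcal M=\mathcal M(\Omega_c;H)$ is the dual of $C_0(\Omega_c;H)$. We write $|q|$ for the total variation measure of $q$. The state $S_kq\in L^2(Q)$ is defined by transposition: $(S_kq,g)_Q=\langle q,S_k^*g\rangle$ for all $g\in L^2(Q)$. For $w\in C(\bar\Omega;H)$ and a finite measure $\mu\ge0$ on $\Omega_c$, formula (2.3) yields

$$S_k(w\mu)(x)=\int_0^\infty\!\!\int\Gamma(\tau,x,y)\,e^{-\tau D_k}P_kw(y)\,d\mu(y)\,d\tau \tag{2.7}$$

for almost all $x$. Therefore

$$\|S_k(w\mu)(x)\|_{L^a(I)}\le N\mu(x)\,\sup_y\|w(y)\|_{L^a(I)},\qquad a\in\{2,\infty\}. \tag{2.8}$$

For $k\ge0$ we consider the problem

$$\min_{q\in\mathcal M}\ \tfrac12\|S_kq-\widehat u\|_Q^2+\|q\|_{\mathcal M}, \tag{2.9}$$

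which is (1.1) for $k=0$. By weak-$*$ compactness it has a solution $\bar q_k$, and the state $\bar u_k=S_k\bar q_k$ is unique. We set

$$\mu_k=|\bar q_k|,\qquad f_k=\bar u_k-\widehat u,\qquad\bar z_k=S_k^*f_k.$$

Comparison with $q=0$ gives $\|f_k\|_Q^2+2\mu_k(\Omega)\le\|\widehat u\|_Q^2$.

We call a pair $(q,z)\in\mathcal M\times C_0(\Omega;H)$ *complementary* if

$$\|z(x)\|_I\le1\ \text{ on }\Omega_c,\qquad\langle q,z\rangle=-\|q\|_{\mathcal M}.$$

Given the first condition, the second says that $\|z(x)\|_I=1$ on $\operatorname{supp}|q|$ and $q=-z|q|$. Complementarity means that $-z$ is a subgradient of the norm at $q$. Hence $q$ solves (2.9) if and only if $(q,S_k^*(S_kq-\widehat u))$ is complementary; cf. [10]. Directly from the definition, any two complementary pairs satisfy

$$\langle q_1-q_2,z_1-z_2\rangle\le0. \tag{2.10}$$

By (2.5) with $\tau=0$ and $y\in\partial\Omega$, we can fix $d>0$ independent of $k$ such that, with $K=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge d\}$,

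$$\|S_k^*g(x)\|_I\le\tfrac12\qquad\text{for }x\in\Omega\setminus K,\ \ \|g\|_Q\le\|\widehat u\|_Q. \tag{2.11}$$

In particular, $\operatorname{supp}\mu_k\subset K$.

**Lemma 2.1.** *Let $\widehat u\in L^\infty(I;L^2(\Omega))$. Then, uniformly in $k\ge0$,*

$$\|\bar z_k\|_{L^\infty(Q)}\le c,\qquad|\bar u_k(t,x)|\le c\,N\mu_k(x)\quad\text{a.e. in }Q.$$

*Proof.* Let $R_\varepsilon g$ be the part of the integral (2.3) over $(0,\varepsilon)$. For $w\in C(\bar\Omega;H_k)$ put $Lw=R_\varepsilon S_k(w\mu_k)$ and $|w|_a=\sup_x\|w(x)\|_{L^a(I)}$. Since $\bar u_k=-S_k(\bar z_k\mu_k)$,

$$\bar z_k+L\bar z_k=b:=e^{-\varepsilon A}e^{-\varepsilon D_k^*}\bar z_k-R_\varepsilon\widehat u.$$

By (2.8), (2.1), and $\|N\mu_k\|_2\le c$,

$$|Lw|_a\le|w|_a\int_0^\varepsilon\|e^{-\tau A}N\mu_k\|_\infty\,d\tau\le c\varepsilon^{1/4}|w|_a,\qquad a\in\{2,\infty\}.$$

Fix $\varepsilon$ with $c\varepsilon^{1/4}\le\frac12$. By (2.1) and (2.4),

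$$|b|_\infty\le c\varepsilon^{-3/4}\|\bar z_k\|_{\infty,2}+c\varepsilon^{1/4}\|\widehat u\|_{\infty,2}\le c.$$

The series $\sum_n(-L)^nb$ converges to $\bar z_k$ with respect to $|\cdot|_2$, and its partial sums are bounded by $2|b|_\infty$ with respect to $|\cdot|_\infty$. This proves the first bound. The second follows from (2.8). ∎

The next theorem controls the singularities of the optimal control by the maximal function

$$\widehat U(x)=\sup_{\rho>0}\Big(\rho^{-3}\int_{B_\rho(x)\cap\Omega}\|\widehat u(y)\|_I^2\,dy\Big)^{1/2}.$$

**Theorem 2.2** (potential bound). *Let $\Omega_c=\Omega$ and $\widehat u\in L^2(Q)$. Then, uniformly in $k\ge0$,*

$$N\mu_k(x)\le c\big(1+\widehat U(x)\big)\qquad\text{for all }x\in\Omega.$$

*Proof.* We may assume $\mu_k\ne0$.

*Step 1: A differential inequality.* For $y\in\operatorname{supp}\mu_k$ we have $\|\bar z_k(y)\|_I=1$, so (2.5) gives

$$(e^{-\tau D_k^*}\bar z_k(x),\bar z_k(y))_I\ge1-c\tau^{1/4}-c|x-y|^{1/2}.$$

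For $y\in K$, the maximum principle and $\Gamma\le\Phi_\tau$ imply

$$\frac1{4\pi|x-y|}-\frac1{4\pi d}\le\int_0^\infty\Gamma\,d\tau\le\frac1{4\pi|x-y|},\qquad\int_0^\infty\tau^{1/4}\,\Gamma\,d\tau\le c|x-y|^{-1/2}.$$

Inserting these bounds into (2.7), we obtain for almost all $x$

$$-(\bar u_k(x),\bar z_k(x))_I\ge\int\Big(\frac1{4\pi|x-y|}-\frac c{|x-y|^{1/2}}-c\Big)d\mu_k(y)\ge\tfrac12N\mu_k(x)-c.$$

Let $\phi=\|\bar z_k\|_I^2$. Since $\Omega_c=\Omega$, we have $\phi\le1$ in $\Omega$. Now (2.6) and (2.2) give

$$N\mu_k\le\Delta\phi+2\|\widehat u\|_I+c\quad\text{a.e. in }\Omega. \tag{2.12}$$

*Step 2: Points of the support.* Let $x_0\in\operatorname{supp}\mu_k$ and $0<\rho\le d/2$. The function

$$\eta(x)=\frac3{2\pi\rho^2}\Big(\frac1{|x-x_0|}-\frac1\rho\Big)_+$$

is a probability density on $B_\rho(x_0)$ with $\|\eta\|_2\le c\rho^{-3/2}$. By Green's formula, $\int\eta\,\Delta\phi$ is a positive multiple of the mean of $\phi-\phi(x_0)$ over $\partial B_\rho(x_0)$. This mean is nonpositive because $\phi(x_0)=1$. Testing (2.12) with $\eta$, we find

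$$\int\frac{d\mu_k(y)}{4\pi(|x_0-y|+\rho)}\le\int\eta\,N\mu_k\le c+c\Big(\rho^{-3}\int_{B_\rho(x_0)}\|\widehat u\|_I^2\Big)^{1/2}. \tag{2.13}$$

Letting $\rho\to0$ proves the assertion at $x_0$.

*Step 3: Other points.* Let $\rho=\operatorname{dist}(x,\operatorname{supp}\mu_k)>0$. If $\rho>d/2$, then $N\mu_k(x)\le c$. Otherwise let $x_0$ be a nearest point of the support. Then $B_\rho(x_0)\subset B_{2\rho}(x)$, and $|x_0-y|+\rho\le3|x-y|$ for all $y$ in the support. The assertion follows from (2.13). ∎

**Corollary 2.3.** *Let $\Omega_c=\Omega$ and $\widehat u\in L^p(\Omega;L^2(I))$ with $2<p\le\infty$. Then $\|N\mu_k\|_p\le c$ uniformly in $k\ge0$. If $p\ge3$, then $\bar q$ has no atoms. If $p=\infty$, then $|\bar q|$ vanishes on every Borel set of finite one-dimensional Hausdorff measure.*

*Proof.* The bound follows from the Hardy–Littlewood maximal theorem in $L^{p/2}$. An atom at $x_0$ would give $N\mu\ge c|x-x_0|^{-1}\notin L^3(\Omega)$. A measure with bounded potential vanishes on sets of zero Newtonian capacity, and these include the sets of finite length [4, section 4.7]. ∎

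The threshold $p=3$ is exact by Theorem 4.5. Minkowski's inequality gives $L^\infty(I;L^p(\Omega))\subset L^p(\Omega;L^2(I))$, so the corollary applies to the following data whenever $\Omega_c=\Omega$.

**Assumption 2.4.** We have $\widehat u\in L^\infty(I;L^p(\Omega))$, where either $p=3$, or $3<p\le\infty$ and $\Omega_c=\Omega$. We set

$$\theta=\frac1{p-1}\in\big[0,\tfrac12\big],\qquad\nu=\frac{1+\theta}2\in\big[\tfrac12,\tfrac34\big].$$

**Lemma 2.5.** *Under Assumption 2.4 the following bounds hold uniformly in $k\ge0$.*

(a) *$\|\Phi_\tau*\mu_k\|_2\le c\tau^{-\nu}$ for all $\tau>0$.*

(b) *If $p>3$, then $\|f_k\|_{\infty,p}\le c$.*

(c) *If $p=3$, then the set $\{|f_k|>R\}\subset Q$ has measure at most $cR^{-3}$ for all $R>0$, and $\|f_k\|_{\infty,r}\le c(3-r)^{-1/r}$ for $\frac52\le r<3$.*

*Proof.* For $p=3$, (a) follows from $\|\Phi_\tau\|_{L^2(\mathbb R^3)}=c\tau^{-3/4}$. For $p>3$, the inequality $\tau\Phi_\tau(x)\le c/|x|$ and Corollary 2.3 give $\|\Phi_\tau*\mu_k\|_p\le c/\tau$. Interpolation with $\|\Phi_\tau*\mu_k\|_1\le c$ proves (a), because $\frac12=1-\nu+\frac\nu p$.

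By Lemma 2.1, $|f_k|\le|\widehat u|+cN\mu_k$. Thus (b) follows from Corollary 2.3. Part (c) follows from the corresponding bounds for $|x|^{-1}$ and Minkowski's inequality in weak $L^3$ and in $L^r$. ∎

## 3. Discretization and estimates for the linear equations.

From now on $k>0$. Let $\mathcal T$ be a conforming quasi-uniform partition of $\bar\Omega$ into closed tetrahedra $E$, so that $\operatorname{diam}E\le h\le c|E|^{1/3}$. Let $V_h\subset H^1_0(\Omega)$ be the space of linear elements, $P_h$ the $L^2$ projection onto $V_h$, and $A_h$ the operator on $V_h$ given by $(A_hv,\chi)=(\nabla v,\nabla\chi)$. We set $X_{kh}=H_k\otimes V_h$ and define

$$S_{kh}^*=(D_k^*+A_h)^{-1}P_kP_h,\qquad(S_{kh}q,g)_Q=\langle q,S_{kh}^*g\rangle.$$

Then $S_{kh}q\in X_{kh}$ is the usual cG(1)dG(0) solution of (1.2). Estimate (2.4) holds for $S_{kh}^*$ with $A_h$ in place of $A$.

We quote two results of Leykekhman and Vexler, with the direction of time reversed. The mesh conditions are invariant under this reversal.

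**Theorem 3.1** (see [13] and [12, Theorem 3.1]). *For $1\le a,r\le\infty$ we have $\|AS_k^*g\|_{a,r}\le c\,\ell\,\|g\|_{a,r}$.*

**Theorem 3.2** (see [12, Theorem 3.4]). *Let $B_\rho(x)\subset\Omega$, $\rho>4h$, and $w=S_k^*g$. For all $\chi\in X_{kh}$,*

$$\|(w-S_{kh}^*g)(x)\|_I\le c\,\ell\,|\ln h|\Big(\|w-\chi\|_{L^2(I;L^\infty(B_\rho(x)))}+\rho^{-\frac32}\big(\|w-\chi\|_Q+h\|\nabla(w-\chi)\|_Q\big)\Big).$$

To measure how strongly a control is concentrated at the scale of the mesh, we set

$$n_h(q)=\Big(h\sum_{E\in\mathcal T}|q|(E)^2\Big)^{1/2}.$$

**Lemma 3.3.** *For small $h$ and all $q\in\mathcal M$,*

$$|\langle q,(S_k^*-S_{kh}^*)g\rangle|\le c\,n_h(q)\|g\|_Q,\qquad\max_{x\in\bar\Omega}\|(S_k^*-S_{kh}^*)g(x)\|_I\le ch^{1/2}\|g\|_Q, \tag{3.1}$$

$$\max_{x\in K}\|(S_k^*-S_{kh}^*)g(x)\|_I\le c\,\ell^2|\ln h|^2h^2\|g\|_{L^\infty(Q)}. \tag{3.2}$$

*Proof.* Let $w=S_k^*g$ and $v=w-S_{kh}^*g$. The standard spatial error estimate [15] and (2.4) give $\|v\|_Q\le ch^2\|g\|_Q$. The scaled Sobolev inequality gives

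$$\|v(t)\|_{L^\infty(E)}\le ch^{-3/2}\|v(t)\|_{L^2(E)}+ch^{1/2}\|\nabla^2w(t)\|_{L^2(E)}.$$

Hence $\sum_E\max_{x\in E}\|v(x)\|_I^2\le ch\|g\|_Q^2$, which implies (3.1).

For (3.2), use Theorem 3.2 with $\rho=d/4$ and the nodal interpolant $\chi$ of $w$. The last two terms are bounded by $ch^2\|g\|_Q$. The constant in the interior $W^{2,s}$ estimate grows linearly in $s\ge2$; see [6, Chapter 9]. With Theorem 3.1, the first term is therefore at most

$$ch^{2-3/s}\|w\|_{L^2(I;W^{2,s}(B_{2\rho}(x)))}\le cs\,h^{2-3/s}\|Aw\|_{2,\infty}\le cs\,h^{2-3/s}\ell\,\|g\|_{L^\infty(Q)}.$$

Choose $s=|\ln h|$. ∎

We now state the two estimates on which the temporal analysis rests. Recall that $f=\bar u-\widehat u$, $\bar z=S^*f$, and $\mu=|\bar q|$ belong to the continuous problem. Define

$$\tilde z=S_k^*f,\qquad\psi(x)=\|\tilde z(x)\|_I^2-\|\bar z(x)\|_I^2,$$

and fix $\omega\in C_c^\infty(\Omega)$ with $\omega=1$ on $K$.

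**Theorem 3.4** (cancellation). *Under Assumption 2.4,*

$$\|\omega\psi\|_{H^2(\Omega)}\le c\,\ell^5k^{1-\theta/2}.$$

**Theorem 3.5** (consistency of the state). *Under Assumption 2.4,*

$$\|S_k(-\tilde z\mu)-\bar u\|_Q\le c\,\ell^4k^{1-\theta/2}.$$

The proofs are given in sections 6 and 7.

## 4. Error estimates for the optimal control problem.

The fully discrete problem is

$$\min_{q\in\mathcal M}\ \tfrac12\|S_{kh}q-\widehat u\|_Q^2+\|q\|_{\mathcal M}. \tag{4.1}$$

It has a solution $\bar q_{kh}$. The state $\bar u_{kh}=S_{kh}\bar q_{kh}$ and the adjoint state $\bar z_{kh}=S_{kh}^*(\bar u_{kh}-\widehat u)$ do not depend on the choice of the solution. As before, $(\bar q_{kh},\bar z_{kh})$ is complementary, and $\|\bar u_{kh}-\widehat u\|_Q^2+2\|\bar q_{kh}\|_{\mathcal M}\le\|\widehat u\|_Q^2$. By (2.11) and (3.1), $\bar q_{kh}$ is supported in $K$ for small $h$.

Let $x_i$ be the interior nodes and $\varphi_i$ the nodal basis. If $\Omega_c=\Omega$, replacing $q$ by $\sum_i(\int\varphi_i\,dq)\delta_{x_i}$ preserves $S_{kh}q$ and does not increase the norm. In this case (4.1) has a solution consisting of point sources at the nodes; cf. [2, 10].

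We first estimate the error caused by the time discretization.

**Theorem 4.1.** *Under Assumption 2.4 and for small $k$,*

$$\|\bar u-\bar u_k\|_Q\le c\,\ell^5k^{1-\theta/2}.$$

*Proof.* Put $\delta=\ell^5k^{1-\theta/2}$.

*Step 1: Construction of a complementary pair.* By Theorem 3.4, $|\omega\psi|\le\frac12$ for small $k$. We define

$$\lambda=(1+\omega\psi)^{-1/2},\qquad z^\sharp=\lambda\tilde z,\qquad q^\sharp=-z^\sharp\mu.$$

The chain rule and $H^2(\Omega)\hookrightarrow W^{1,4}(\Omega)$ give $\|\lambda-1\|_{H^2(\Omega)}\le c\delta$. Outside $K$ we have $\|z^\sharp(x)\|_I\le\sqrt2/2$ by (2.11). On $K$,

$$\|z^\sharp(x)\|_I^2=\frac{\|\tilde z(x)\|_I^2}{\|\tilde z(x)\|_I^2+1-\|\bar z(x)\|_I^2}.$$

This is at most $1$ on $K\cap\Omega_c$ and equals $1$ on $\operatorname{supp}\mu$. Hence $(q^\sharp,z^\sharp)$ is complementary.

*Step 2: The residuals.* We have $z^\sharp=S_k^*(f+b)$ with $b=(D_k^*+A)((\lambda-1)\tilde z)$. Since $\lambda$ does not depend on time and $H^2(\Omega)$ is an algebra, (2.4) yields

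$$\|b\|_Q\le\|\lambda-1\|_\infty\|D_k^*\tilde z\|_Q+c\|\lambda-1\|_{H^2(\Omega)}\|A\tilde z\|_Q\le c\delta.$$

By Theorem 3.5 and (2.8), the function $a=S_kq^\sharp-\bar u$ satisfies

$$\|a\|_Q\le\|S_k(-\tilde z\mu)-\bar u\|_Q+\|\lambda-1\|_\infty\|N\mu\|_2\sup_x\|\tilde z(x)\|_I\le c\delta.$$

*Step 3: Monotonicity.* Let $\xi=\bar u-\bar u_k$. Then $S_k(q^\sharp-\bar q_k)=\xi+a$ and $z^\sharp-\bar z_k=S_k^*(\xi+b)$. Inequality (2.10) becomes $(\xi+a,\xi+b)_Q\le0$, that is, $\|2\xi+a+b\|_Q\le\|a-b\|_Q$. Thus $\|\xi\|_Q\le\|a\|_Q+\|b\|_Q\le c\delta$. ∎

Next we estimate the error caused by the space discretization.

**Theorem 4.2.** *Under Assumption 2.4 and for small $h$,*

$$\|\bar u_k-\bar u_{kh}\|_Q\le c\,\ell\,|\ln h|\,h^{1-\theta}.$$

*Proof.* Let $\xi=\bar u_k-\bar u_{kh}$ and $a=(S_{kh}-S_k)\bar q_k$, so that $S_{kh}(\bar q_k-\bar q_{kh})=\xi+a$.

*Step 1: Concentration of $\bar q_k$.* On each cell $E$ we have $\Phi_{h^2}*\mu_k\ge ch^{-3}\mu_k(E)$. Lemma 2.5(a) and (3.1) give

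$$n_h(\bar q_k)\le ch^2\|\Phi_{h^2}*\mu_k\|_2\le ch^{1-\theta},\qquad\|a\|_Q\le ch^{1-\theta}. \tag{4.2}$$

*Step 2: Concentration of $\bar q_{kh}$.* We claim that $\bar q_{kh}$ can be chosen such that

$$n_h(\bar q_{kh})\le c\big(h^{1-\theta}+\|\xi\|_Q\big). \tag{4.3}$$

For $p=3$ this follows from $n_h(q)\le ch^{1/2}\|q\|_{\mathcal M}$. For $p>3$, choose $\bar q_{kh}$ supported at the nodes, and put

$$m_i=|\bar q_{kh}|(\{x_i\}),\qquad|m|^2=\sum_im_i^2,\qquad v=\sum_im_i\,\bar z_{kh}(x_i)\,\varphi_i\in X_{kh}.$$

Complementarity gives $\langle\bar q_{kh},v\rangle=-|m|^2$ and $\|v(x_i)\|_I\le m_i$. Therefore

$$|\langle\bar q_k,v\rangle|\le\sum_E\mu_k(E)\max_{x_i\in E}m_i\le ch^{-1/2}n_h(\bar q_k)|m|.$$

The inverse inequality and the equivalence of $\|\chi\|_2^2$ and $h^3\sum_i\chi(x_i)^2$ on $V_h$ yield

$$\|A_hv\|_Q\le ch^{-2}\|v\|_Q\le ch^{-1/2}|m|,\qquad\|D_k^*v\|_Q\le c\,|m|\,\|D_k^*\bar z_{kh}\|_Q\le c|m|.$$

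It follows that

$$|m|^2=(\xi+a,(D_k^*+A_h)v)_Q-\langle\bar q_k,v\rangle\le ch^{-1/2}|m|\big(h^{1-\theta}+\|\xi\|_Q\big).$$

Since $n_h(\bar q_{kh})\le ch^{1/2}|m|$, this proves (4.3).

*Step 3: Truncation.* We split $f_k=g_1+g_2$ such that

$$\|g_1\|_{L^\infty(Q)}\le ch^{-2\theta},\qquad\|g_2\|_Q\le ch^{1-\theta}.$$

For $p=\infty$, take $g_2=0$. Otherwise, let $g_2$ be the restriction of $f_k$ to $\{|f_k|>R\}$ with $R=h^{-2\theta}$. By Lemma 2.5, $f_k$ is bounded in weak $L^p(Q)$. Hence $\|g_2\|_Q^2\le cR^{2-p}=ch^{2-2\theta}$.

Now insert $\bar z_k-\bar z_{kh}=(S_k^*-S_{kh}^*)f_k+S_{kh}^*\xi$ into (2.10). Both controls are supported in $K$ and bounded in $\mathcal M$. We apply (3.2) to $g_1$, and (3.1), (4.2), and (4.3) to $g_2$. This gives

$$\begin{aligned}(\xi+a,\xi)_Q&\le|\langle\bar q_k-\bar q_{kh},(S_k^*-S_{kh}^*)(g_1+g_2)\rangle|\\&\le c\,\ell^2|\ln h|^2h^{2-2\theta}+c\big(h^{1-\theta}+\|\xi\|_Q\big)h^{1-\theta}.\end{aligned}$$

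The assertion follows from (4.2) and Young's inequality. ∎

Adding the two estimates gives the main result.

**Theorem 4.3.** *Let Assumption 2.4 and the mesh conditions of sections 2 and 3 hold. There are $c,k_0,h_0>0$ such that, for all $k\le k_0$ and $h\le h_0$, the optimal states of (1.1) and (4.1) satisfy*

$$\|\bar u-\bar u_{kh}\|_Q\le c\Big(\ell^5\,k^{1-\frac1{2(p-1)}}+\ell\,|\ln h|\,h^{1-\frac1{p-1}}\Big).$$

The control $\bar q=-\bar z|\bar q|$ consists of a spatial distribution $|\bar q|$ and temporal profiles $-\bar z(x)$. For bounded data, both converge with almost first order, the distribution in a weak norm.

**Corollary 4.4.** *Let $p=\infty$ and $\Omega_c=\Omega$ in Theorem 4.3, and put $\delta=\ell^5k+\ell|\ln h|h$. For every solution $\bar q_{kh}$ of (4.1) and every $\varphi\in C^2(\bar\Omega)$,*

$$\max_{x\in K}\|(\bar z-\bar z_{kh})(x)\|_I\le c\delta,\qquad\Big|\int\varphi\,d|\bar q|-\int\varphi\,d|\bar q_{kh}|\Big|\le c\delta\|\varphi\|_{C^2(\bar\Omega)}.$$

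*Proof.* By the a priori bounds we may assume $\delta\le1$. Estimate (3.2) and estimate (5.2) below, with $r=s=\infty$, give

$$\max_{x\in K}\|(S^*-S_{kh}^*)g(x)\|_I\le c\delta\|g\|_{L^\infty(Q)}. \tag{4.4}$$

By (2.5) and (3.1), $S_{kh}^*$ is uniformly bounded from $L^2(Q)$ to $C(\bar\Omega;H)$. Since $f$ is bounded and $\bar z-\bar z_{kh}=(S^*-S_{kh}^*)f+S_{kh}^*(\bar u-\bar u_{kh})$, the first assertion follows.

Interior parabolic regularity shows that $\nabla\bar z$ is bounded on $I\times\operatorname{supp}\omega$. Thus $\omega\varphi\bar z=S^*g$ with $\|g\|_{L^\infty(Q)}\le c\|\varphi\|_{C^2(\bar\Omega)}$. By complementarity,

$$\int\varphi\,d|\bar q|-\int\varphi\,d|\bar q_{kh}|=(\bar u_{kh}-\bar u,g)_Q+\langle\bar q_{kh},(S^*-S_{kh}^*)g\rangle+\langle\bar q_{kh},\varphi(\bar z_{kh}-\bar z)\rangle.$$

Apply Theorem 4.3, (4.4), and the first assertion. ∎

The following theorem, proved in section 8, shows that the exponents in Theorem 4.3 and the threshold in Corollary 2.3 are sharp.

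**Theorem 4.5** (sharpness). *Let $\Omega_c=\Omega$.*

(a) *For $3\le p\le\infty$ and $\varepsilon>0$, there is $\widehat u\in L^\infty(I;L^p(\Omega))$ such that, for uniform time steps, any quasi-uniform family of meshes, and all small $k$ and $h$,*

$$\inf_{\chi\in X_{kh}}\|\bar u-\chi\|_Q\ge c\big(k^{1-\theta/2+\varepsilon}+h^{1-\theta+\varepsilon}\big),\qquad c>0.$$

(b) *There is a desired state that lies in $L^\infty(I;L^r(\Omega))$ for all $r<3$ and whose optimal control is a single point source.*

## 5. Temporal estimates for the adjoint equation.

The last estimate of the next lemma is the source of the cancellation. It says that the Laplacian of the error has small integrals over all time intervals.

**Lemma 5.1.** *Let $\frac52\le r\le s\le\infty$, $\gamma=1-\frac32(\frac1r-\frac1s)$, and $F=\|g\|_{\infty,r}<\infty$. Put $z=S^*g$, $w=S_k^*g$, and $e=w-z$. With constants independent of $r$ and $s$,*

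$$\|z(t)-z(t')\|_s\le c\,\ell F\max(|t-t'|,k)^\gamma, \tag{5.1}$$

$$\|e\|_{\infty,s}+\max_{1\le m\le M}\|w_m-w_{m+1}\|_s\le c\,\ell^2Fk^\gamma, \tag{5.2}$$

$$\Big\|A\int_Je\,dt\Big\|_r\le c\,\ell^2Fk\qquad\text{for every interval }J\subset I. \tag{5.3}$$

*Proof.* Note that $\frac25\le\gamma\le1$. For $|t-t'|\le\delta\le T$, Duhamel's formula and (2.1) give

$$\|z(t)-z(t')\|_s\le cF\int_0^T\min\Big(1,\frac\delta\tau\Big)\tau^{\gamma-1}d\tau\le cF\delta^\gamma\Big(1+\ln\frac T\delta\Big).$$

This proves (5.1) and shows that $z\in C(\bar I;L^s(\Omega))$.

Let $\pi z=z(t_{m-1})$ on $I_m$. Then $D_k^*\pi z=-P_kz_t$, and hence $(D_k^*+A)(w-\pi z)=A(P_kz-\pi z)$. In other words,

$$w-\pi z=AS_k^*(z-\pi z). \tag{5.4}$$

Theorem 3.1 and (5.1) give the bound for $e$ in (5.2). Since $z$ is continuous and $z(T)=0=w_{M+1}$, the jumps of $w$ are bounded by $2\|e\|_{\infty,s}$.

Finally, let $t\in I_m$. Integrating the two equations over $(t,T)$ gives

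$$A\int_t^Te=\int_t^T(P_kg-g)+z(t)-\int_t^TD_k^*w.$$

The first integral on the right has $L^r$ norm at most $2kF$. The last integral is a convex combination of $w_m$ and $w_{m+1}$. Thus (5.2) with $s=r$ proves (5.3) for $J=(t,T)$. The general case follows by subtraction. ∎

In sections 6 and 7 we apply the lemma with $g=f$, so that $e=\tilde z-\bar z$. We fix

$$r=\begin{cases}3-\frac1{2\ell},&p=3,\\ \min(p,4),&p>3,\end{cases}\qquad F=\|f\|_{\infty,r},\qquad\beta=\frac74-\frac3r.$$

Then $\frac52\le r\le4$ and $\beta\le1$, and we claim that

$$F\le c\,\ell^{1/2},\qquad k^\beta\le ck^{1-\theta/2},\qquad\tau^{-\frac3{2r}}\le c\tau^{-\frac12}\ \text{ for }k\le\tau\le T. \tag{5.5}$$

The first bound follows from Lemma 2.5. For $p=3$ the other two follow from $k^{-1/\ell}\le c$. For $p>3$ the third is clear, and the second follows from $\beta\ge1-\theta/2$. This inequality is trivial for $p\ge4$, and for $3<p<4$ it is equivalent to $(3p-4)(p-3)\ge0$.

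## 6. Proof of Theorem 3.4.

Define $s$ by $\frac1r+\frac1s=\frac12$. Then $s\ge r$, and the exponent $\gamma$ in Lemma 5.1 equals $\beta$. Fix an open set $\Omega_1$ with $\operatorname{supp}\omega\subset\Omega_1\Subset\Omega$. By interior elliptic regularity and (5.5), it suffices to prove

$$\|\psi\|_2+\|\Delta\psi\|_{L^2(\Omega_1)}\le c\,\ell^4F^2k^\beta. \tag{6.1}$$

The heat semigroup and the operators $(1+k_mA)^{-1}$ are contractive in $L^r(\Omega)$. Together with continuous maximal regularity [12, Lemma 2.1] and Theorem 3.1, this gives

$$\|\bar z\|_{\infty,r}+\|\tilde z\|_{\infty,r}+\|A\bar z\|_{2,r}\le cF,\qquad\|A\tilde z\|_{2,r}+\|D_k^*\tilde z\|_{2,r}\le c\,\ell F. \tag{6.2}$$

By interpolation, the constants are uniform for $\frac52\le r\le4$. Since $\psi=(\tilde z+\bar z,e)_I$, Hölder's inequality and (5.2) give $\|\psi\|_2\le c\ell^2F^2k^\beta$.

From (2.6) and (2.2) we obtain

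$$\begin{aligned}\Delta\psi&=\big(\tilde z_1^2-\bar z(0)^2\big)-2(f,e)_I+\sum_{m=1}^M(\tilde z_m-\tilde z_{m+1})^2+2\|\nabla e\|_I^2+4(\nabla\bar z,\nabla e)_I\\&=J_1+J_2+J_3+J_4+J_5,\end{aligned}$$

where $\bar z(0)$ is the value at $t=0$. Hölder's inequality, (5.2), and (6.2) yield

$$\|J_1\|_2+\|J_2\|_2\le cF\|e\|_{\infty,s}\le c\,\ell^2F^2k^\beta,$$

$$\|J_3\|_2\le\|D_k^*\tilde z\|_{1,r}\max_m\|\tilde z_m-\tilde z_{m+1}\|_s\le c\,\ell^3F^2k^\beta.$$

For the gradient terms we use the seminorm $[v]=\|\nabla v\|_{L^2(I;L^4(\Omega_1))}$ and the following Gagliardo–Nirenberg inequality.

**Lemma 6.1.** *For $v,w\in L^2(I;H^2(\Omega)\cap H_0^1(\Omega))$ with $Av\in L^2(I;L^r(\Omega))$,*

$$\|(\nabla v,\nabla w)_I\|_{L^2(\Omega_1)}\le[v][w],\qquad[v]^2\le c\|v\|_{2,s}\|Av\|_{2,r}.$$

*Proof.* The first bound is Hölder's inequality. Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on $\Omega_1$, and put $V=\zeta v(t)$. Integration by parts gives

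$$\|\nabla V\|_4^4=-\int V\operatorname{div}(|\nabla V|^2\nabla V)\le c\|V\|_s\|\nabla^2V\|_r\|\nabla V\|_4^2.$$

The Calderón–Zygmund inequality and $H^2(\Omega)\hookrightarrow W^{1,4}(\Omega)$ give $\|\nabla^2V\|_r\le c\|\Delta V\|_r\le c\|Av(t)\|_r$. Divide by $\|\nabla V\|_4^2$ and integrate in time. ∎

In particular,

$$\|J_4\|_{L^2(\Omega_1)}\le2[e]^2\le c\,\ell^3F^2k^\beta. \tag{6.3}$$

Used directly on $J_5$, the lemma would give only $k^{\beta/2}$. We recover the missing half by a dyadic decomposition in time, as in Young's construction of the Stieltjes integral [18].

**Lemma 6.2.** *We have $\|(\nabla\bar z,\nabla e)_I\|_{L^2(\Omega_1)}\le c\,\ell^4F^2k^\beta$.*

*Proof.* Let $\Pi_j$ be the averaging operator on the uniform partition of $I$ with step $\tau_j=2^{-j}T$, and let $\Pi_{-1}=0$. Choose $n$ with $k\le\tau_n<2k$, so that $n+1\le c\ell$. The $\Pi_j$ are nested orthogonal projections in $H$, and therefore

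$$(\nabla\bar z,\nabla e)_I=(\nabla(\bar z-\Pi_n\bar z),\nabla e)_I+\sum_{j=0}^n(\nabla(\Pi_j-\Pi_{j-1})\bar z,\nabla\Pi_je)_I. \tag{6.4}$$

They commute with $A$ and are contractive in $L^2(I;L^r(\Omega))$ and $L^2(I;L^s(\Omega))$. Lemma 6.1, (5.1), and (6.2) give

$$[(\Pi_j-\Pi_{j-1})\bar z]^2\le c\,\ell F^2\tau_j^\beta,\qquad[\bar z-\Pi_n\bar z]^2\le c\,\ell F^2k^\beta,$$

where for $j=0$ we use $\bar z(T)=0$. By (5.3), $\|A\Pi_je\|_{\infty,r}\le c\ell^2Fk/\tau_j$. Hence Lemma 6.1 and (5.2) give

$$[\Pi_je]^2\le c\,\ell^4F^2k^{\beta+1}\tau_j^{-1}.$$

Since $\beta\le1$ and $\tau_j\ge k$, the $j$th summand in (6.4) is bounded in $L^2(\Omega_1)$ by

$$c\,\ell^{5/2}F^2k^\beta(k/\tau_j)^{(1-\beta)/2}\le c\,\ell^{5/2}F^2k^\beta.$$

By (6.3), the first term on the right of (6.4) is bounded by $c\ell^2F^2k^\beta$. Summation over $j$ proves the lemma. ∎

The bounds for $J_1,\dots,J_5$ give (6.1), and Theorem 3.4 follows. ∎

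## 7. Proof of Theorem 3.5.

For $\varphi\in C(\bar\Omega)$, put $G(\tau)\varphi=e^{-\tau A}(\varphi\mu)$ if $\tau>0$, and $G(\tau)=0$ otherwise. By Lemma 2.5(a) and the semigroup property, the operator norms from $C(\bar\Omega)$ to $L^2(\Omega)$ satisfy

$$\|G(\tau)\|+\tau\|G'(\tau)\|\le c\tau^{-\nu},\qquad\tau>0. \tag{7.1}$$

Moreover, $G$ decays exponentially as $\tau\to\infty$, so it is integrable. We will use repeatedly that $\frac12\le\nu\le\frac34$ and $\frac32-\nu=1-\frac\theta2$.

Let $w$ be $\bar z$ or $e$. Both are bounded on $Q$. By (2.7), the function $v=S(w\mu)$ is given by $v(t)=\int_0^tG(\tau)w(t-\tau)\,d\tau$ and belongs to $C(\bar I;L^2(\Omega))$. Let $\pi_kv=v(t_m)$ on $I_m$. The computation leading to (5.4), performed forward in time in the dual of the domain of $A$, gives

$$S_k(w\mu)-\pi_kv=A(D_k+A)^{-1}P_k(v-\pi_kv).$$

The forward version of (2.4) then implies $\|S_k(w\mu)-v\|_Q\le2\|v-\pi_kv\|_Q$. We apply this to both choices of $w$. Since $\bar u=-S(\bar z\mu)$ and $\tilde z=\bar z+e$, we obtain

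$$\|S_k(-\tilde z\mu)-\bar u\|_Q\le2\|\bar u-\pi_k\bar u\|_Q+c\|S(e\mu)\|_{\infty,2}. \tag{7.2}$$

The two terms are estimated in the next two lemmas.

**Lemma 7.1.** *We have $\|\bar u-\pi_k\bar u\|_Q\le c\,\ell^3k^{3/2-\nu}$.*

*Proof.* Extend $\bar z$ by zero to negative times, and let $t\in I_m$. The kernel $W(\sigma)=G(t_m-\sigma)-G(t-\sigma)$ has integral zero over $(-\infty,t_m)$. Hence

$$\bar u(t)-\bar u(t_m)=\int_{-\infty}^{t_m}W(\sigma)\big(\bar z(\sigma)-\bar z(t)\big)\,d\sigma.$$

By (7.1),

$$\int_{t-k}^{t_m}\|W(\sigma)\|\,d\sigma\le ck^{1-\nu},\qquad\|W(\sigma)\|\le ck(t-\sigma)^{-1-\nu}\ \text{ for }\sigma<t-k.$$

For $\sigma\ge0$, estimate (5.1) with $s=\infty$ and (5.5) give $\|\bar z(\sigma)-\bar z(t)\|_\infty\le c\ell F\max(|t-\sigma|,k)^{1/2}$. For $\sigma<0$, this difference is bounded by Lemma 2.1. Consequently,

$$\begin{aligned}\|\bar u(t)-\bar u(t_m)\|_2&\le c\,\ell F\Big(k^{\frac32-\nu}+k\int_k^T\tau^{-\frac12-\nu}d\tau\Big)+ck\max(t,k)^{-\nu}\\&\le c\,\ell^2Fk^{\frac32-\nu}+ck\max(t,k)^{-\nu}.\end{aligned}$$

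The last term has $L^2(I)$ norm at most $c\ell^{1/2}k^{3/2-\nu}$, and $F\le c\ell^{1/2}$. ∎

**Lemma 7.2.** *We have $\|S(e\mu)\|_{\infty,2}\le c\,\ell^4k^{3/2-\nu}$.*

*Proof.* Fix $t\in(0,T]$, and let $Y(\tau)=\int_{t-\tau}^te(\sigma)\,d\sigma$ for $0\le\tau\le t$. We claim that

$$\|Y(\tau)\|_\infty\le c\,\ell^2Fk\,\tau\max(\tau,k)^{-1/2}. \tag{7.3}$$

For $\tau\le k$, this follows from (5.2) with $s=\infty$ and (5.5). For $\tau>k$, write $Y=e^{-\tau A}Y+\int_0^\tau e^{-\sigma A}AY\,d\sigma$ with $Y=Y(\tau)$. By (2.1), (5.2) with $s=r$, (5.3), and (5.5),

$$\|Y\|_\infty\le c\tau^{-\frac3{2r}}\big(\|Y\|_r+\tau\|AY\|_r\big)\le c\,\tau^{1/2}\ell^2Fk.$$

This proves (7.3). Integration by parts gives

$$S(e\mu)(t)=G(t)Y(t)-\int_0^tG'(\tau)Y(\tau)\,d\tau,$$

where the boundary term at $\tau=0$ vanishes because $\nu<1$. By (7.1) and (7.3),

$$\|S(e\mu)(t)\|_2\le c\,\ell^2Fk\Big(k^{\frac12-\nu}+\int_0^T\tau^{-\nu}\max(\tau,k)^{-\frac12}d\tau\Big)\le c\,\ell^3Fk^{\frac32-\nu}.$$

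The lemma follows from $F\le c\ell^{1/2}$. ∎

Inserting both lemmas into (7.2) proves Theorem 3.5. ∎

## 8. Proof of Theorem 4.5.

*Step 1: Prescribing the optimal control.* Let $\mu$ be a probability measure with compact support in $\Omega$. Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}\mu$. Let $a(t)$ be the positive multiple of $T-t$ with $\|a\|_I=1$. Define

$$\bar q=a\mu,\qquad\bar u=S\bar q,\qquad\bar z=-a\zeta,\qquad\widehat u=\bar u+\bar z_t+\Delta\bar z.$$

Then $\bar z=S^*(\bar u-\widehat u)$, and $(\bar q,\bar z)$ is complementary. Hence $\bar q$ is optimal. It is the only optimal control, since $S$ is injective. By (2.8), $|\widehat u|\le c(1+N\mu)$. The choice $\mu=\delta_{x_0}$ proves (b).

For (a) we may assume $\varepsilon<\frac14$. Put $\sigma=1-2\theta+2\varepsilon\in(0,\frac32)$. Choose $\mu$ such that $\mu(B_\rho(x))\asymp\rho^\sigma$ for $x\in\operatorname{supp}\mu$ and $0<\rho\le1$, where $\asymp$ denotes two-sided bounds. A scaled product of three self-similar Cantor measures of dimension $\sigma/3$ has this property. Set

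$$\eta=\frac{3-\sigma}4=\frac{1+\theta-\varepsilon}2\in\big(\tfrac38,\tfrac34\big).$$

Then $\|\Phi_\tau*\mu\|_\infty\le c\tau^{-2\eta}$. Interpolation with $L^1$ gives $\|\Phi_\tau*\mu\|_p\le c\tau^{-2\eta/(1+\theta)}$, which is integrable at $\tau=0$. Thus $N\mu\in L^p(\Omega)$ and $\widehat u\in L^\infty(I;L^p(\Omega))$.

The maximum principle gives $\Gamma(\tau,x,y)\ge\Phi_\tau(x-y)-c$ for $y\in\operatorname{supp}\mu$. Hence, for small $\tau$,

$$\|e^{-\tau A}\mu\|_2^2=\iint\Gamma(2\tau,x,y)\,d\mu(x)\,d\mu(y)\asymp\tau^{-2\eta}. \tag{8.1}$$

*Step 2: The lower bound in time.* For $0<t<k/2$,

$$\bar u(t+\tfrac k2)-\bar u(t)=\int_t^{t+k/2}a(t+\tfrac k2-\tau)\,e^{-\tau A}\mu\,d\tau+\frac k2\,a'\int_0^te^{-\tau A}\mu\,d\tau.$$

Expansion in eigenfunctions of $A$ shows that the first term has $L^2$ norm at least $\frac k2a(k)\|e^{-kA}\mu\|_2\ge ck^{1-\eta}$. The second term is $\mathcal O(k^{2-\eta})$. Every $\chi\in X_{kh}$ is constant in time on $(0,k)$. Integrating over $0<t<k/2$, we obtain for small $k$

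$$\|\bar u-\chi\|_Q\ge ck^{\frac32-\eta}=ck^{1-\frac\theta2+\frac\varepsilon2}.$$

*Step 3: The lower bound in space.* Let $U=\int_I\bar u\,dt$. The state equation gives $AU=(\int_Ia)\,\mu-\bar u(T)$ with $\bar u(T)\in L^2(\Omega)$. By (8.1),

$$\|Ae^{-\tau A}U\|_2\asymp\tau^{-\eta}\quad\text{for small }\tau. \tag{8.2}$$

In particular, $v=e^{-h^2A}U$ satisfies $\|U-v\|_2+h^2\|v\|_{H^2(\Omega)}\le ch^{2-2\eta}$.

Let $\chi_h\in V_h$ and $0<\rho\le h$, and let $\varphi=e^{-\rho^2A}g$ with $\|g\|_2=1$. The function $\chi_h$ is piecewise linear, and the normal derivative of $v$ has no jumps across faces. Therefore

$$(Ae^{-\rho^2A}\chi_h,g)=(\nabla\chi_h,\nabla\varphi)=\sum_E\int_{\partial E}\partial_n(\chi_h-v)\,\varphi.$$

The scaled trace inequalities give

$$\|\partial_n(\chi_h-v)\|_{L^2(\partial E)}\le ch^{-3/2}\big(\|\chi_h-v\|_{L^2(E)}+h^2\|\nabla^2v\|_{L^2(E)}\big),$$

$$\|\varphi\|_{L^2(\partial E)}\le c\rho^{-1/2}\big(\|\varphi\|_{L^2(E)}+\rho\|\nabla\varphi\|_{L^2(E)}\big).$$

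Since $\|\varphi\|_2+\rho\|\nabla\varphi\|_2\le c$, we conclude that

$$\|Ae^{-\rho^2A}\chi_h\|_2\le ch^{-3/2}\rho^{-1/2}\big(\|U-\chi_h\|_2+h^{2-2\eta}\big).$$

Combine this with (8.2) and $\|Ae^{-\rho^2A}(U-\chi_h)\|_2\le\rho^{-2}\|U-\chi_h\|_2$. For $\rho=\delta h$ with $0<\delta\le1$, the result is

$$\delta^{-2\eta}h^{2-2\eta}\le c\,\delta^{-2}\|U-\chi_h\|_2+c\,\delta^{-1/2}h^{2-2\eta}.$$

As $2\eta>\frac12$, the last term is absorbed for a small fixed $\delta$. For $\chi\in X_{kh}$ we take $\chi_h=\int_I\chi\,dt$ and obtain

$$T^{1/2}\|\bar u-\chi\|_Q\ge\|U-\chi_h\|_2\ge ch^{2-2\eta}=ch^{1-\theta+\varepsilon}.$$

Together with Step 2, this proves (a). ∎
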